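# Optimal Rates for the Voted Perceptron under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the voted perceptron for nonparametric classification with noisy labels. Its classical guarantees come from mistake bounds, which cannot approach the Bayes risk because a perceptron keeps making avoidable mistakes on noisy data. We prove that the vote is nevertheless minimax optimal. The algorithm makes one pass with a fixed multiresolution kernel, and its step sizes are drawn uniformly from $[0,1]$ and never decay. Suppose that the class probability and the input density are $s$-Hölder on $[0,1)^d$, with $s\le\min\{1,d/3\}$. Then the fraction of positive votes estimates the class probability at the rate $T^{-s/(2s+d)}$, at every point and in every moment. Under a margin condition with unknown exponent $\alpha$, the excess risk is $O(T^{-s(1+\alpha)/(2s+d)})$, which is optimal for $\alpha s\le1$.

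## 1 Introduction

The perceptron (Rosenblatt, 1958) and its kernel version (Aizerman et al., 1964) change their hypothesis only after a mistake. On noisy data they never settle. Freund & Schapire (1999) therefore proposed the *voted perceptron*, which predicts by a majority vote over all hypotheses visited during training. Voting has become one of the standard ways of making the perceptron tolerate noise (Khardon & Wachman, 2007).

The usual analysis bounds the risk of the vote by twice the online mistake rate and then applies a mistake bound (Freund & Schapire, 1999; Mohri & Rostamizadeh, 2013). It thus gives a weaker guarantee for the vote than for a randomly chosen voter.

Much sharper results exist for other methods. Local polynomial rules with a tuned bandwidth attain the minimax rates under smoothness and margin conditions (Audibert & Tsybakov, 2007). For the squared loss, averaged stochastic gradient descent with large steps is minimax optimal in a reproducing kernel Hilbert space (RKHS) (Dieuleveut & Bach, 2016).

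**Motivation.** The least-squares theory uses a linear recursion and a loss whose minimizer is the target. The perceptron has neither. Its update is discontinuous, and its loss is minimized by the zero function. Rescaling all of its steps does not change a single prediction, so there is no small-step regime either. This leads to the following question.

> *With a fixed kernel and no step decay, margin or regularization, can a vote of perceptrons approach the Bayes risk at the optimal rate?*

We show that it can. The kernel must be fixed for the question to be interesting. With a single partition tuned to the sample size, the unit-step perceptron repeats the last label seen in each cell, and the vote is just a weighted histogram.

### 1.1 Contributions

We prove that the vote fraction estimates the class probability at the *minimax pointwise rate*, with no logarithmic loss (Theorem 1). This yields the fast classification rates for all margin exponents simultaneously (Corollary 1). The theorem assumes that every label has some noise, and flipping labels at random removes this assumption (Corollary 2). The algorithm uses the smoothness $s$, but not the horizon, the noise level, the Hölder constant or the margin exponent. To our knowledge, these are the first minimax rates for the voted perceptron in a nonparametric model.

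### 1.2 Technical Challenge

Summing the updates shows that the vote matches local averages of the class probability, up to a remainder determined by the final score function. This remainder is small enough only if the fine-scale variation of the score is damped.

The perceptron provides no damping on a cell where the score has constant sign, because the update there does not depend on the shape of the score. Damping occurs only while the score passes through zero. Passages through zero therefore play the role of curvature, and we must show that they are frequent.

**Proposition 1 (Informal).** *Fix an input $x$ and divide time into windows of a suitable polynomial length. Consider the mean of the score over any small dyadic cube containing $x$, down to the statistical resolution. In all but a polynomially small fraction of windows, this mean changes sign at a rate bounded below by a constant.*

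We do not know that the perceptron mixes or has a stationary law, and the proof uses neither property. We first bound the amplitude of the score along the nested cubes around $x$. We then show that the signs at all fine scales mostly agree with the sign at one fixed coarse scale, and that this sign must alternate. Proposition C gives the formal statement.

### 1.3 Additional Related Work

Gelfand et al. (2010) observed that averaged perceptron predictions match the feature moments of the data. Angelopoulos et al. (2025) study the same property for general online gradient methods. Moment matching is a weak form of convergence, and by itself it does not control the prediction at a point.

Babichev & Bach (2018) proposed averaging the predictions of constant-step stochastic gradient descent for generalized linear models. For universal kernels they argue that the limit is optimal. Their argument presumes a stationary distribution and gives no rate in the sample size.

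Our kernel is a weighted pyramid kernel (Grauman & Darrell, 2005). Dekel et al. (2004) trained perceptrons with geometrically weighted tree features and proved mistake bounds. Our proof borrows two familiar devices: an earlier iterate used as a comparator (Shamir & Zhang, 2013), and a Campanato-type iteration over scales from regularity theory.

## 2 Preliminary

Let $(X_t,Y_t)_{t\ge0}$ be independent copies of $(X,Y)\in[0,1)^d\times\{0,1\}$. Let $\rho$ be the law of $X$, let $\mu$ be its density, and let $p(x)=\mathbb P(Y=1\mid X=x)$. The risk of a classifier is $\mathcal R(g)=\mathbb P(g(X)\ne Y)$. The Bayes classifier $g^*=\mathbf 1\{p>1/2\}$ satisfies
$$\mathcal R(g)-\mathcal R(g^*)=\int|2p-1|\,\mathbf 1\{g\ne g^*\}\,d\rho. \tag{1}$$

**Pyramid kernel.** Let $Q_j(x)$ be the half-open dyadic cube of side $2^{-j}$ containing $x$. We use
$$k(x,y)=\sum_{j\ge0}2^{-2sj}\,\mathbf 1\{Q_j(x)=Q_j(y)\}. \tag{2}$$
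Its features are the weighted indicators of all dyadic cubes. It satisfies $1\le k\le\kappa:=(1-2^{-2s})^{-1}$.

**Voted perceptron.** The method is as follows.

> **Algorithm 1: Voted perceptron**
>
> 1. Set $f_0=0$.
> 2. For $t=0,1,\dots$:
>    - Set $h_t=\mathbf 1\{f_t>0\}$.
>    - Receive $(X_t,Y_t)$ and draw an independent $U_t\sim\mathrm{Unif}[0,1]$.
>    - Set $\zeta_t=U_t(Y_t-h_t(X_t))$ and $f_{t+1}=f_t+\zeta_tk(X_t,\cdot)$.
> 3. At any time $T$, return $\hat p_T=T^{-1}\sum_{t<T}h_t$ and $\hat g_T=\mathbf 1\{\hat p_T>1/2\}$.

This is the algorithm of Freund & Schapire (1999), with each feature vector multiplied by an independent factor $U_t$. The factor changes no label or prediction on that example. It keeps the scores off a lattice.

**Spectral decomposition.** Let $P_j$ average a function over each cube of level $j$ with respect to Lebesgue measure. Set $P_{-1}=0$ and $\Pi_j=P_j-P_{j-1}$. We identify these projections with their integral kernels, so that $P_j(x,y)=2^{dj}\mathbf 1\{Q_j(x)=Q_j(y)\}$. Then
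$$k=\sum_{j\ge0}\lambda_j\Pi_j,\qquad \lambda_j=\sum_{l\ge j}2^{-(d+2s)l}\asymp\delta_j^2\,2^{-dj},\qquad\delta_j:=2^{-sj},$$
and the series converges uniformly.

## 3 Main Results: Minimax Optimal Convergence Rates

### 3.1 Convergence of the Vote Fraction

**Assumption 1.** There is a constant $L\ge4$ such that the following hold.

- **(A1)** $0<s\le\min\{1,d/3\}$, and $|p(x)-p(y)|\le L|x-y|^s$ for all $x,y$.
- **(A2)** $L^{-1}\le\mu\le L$, and $|\mu(x)-\mu(y)|\le L|x-y|^s$ for all $x,y$.
- **(A3)** $L^{-1}\le p\le1-L^{-1}$.
- **(A4)** For some $\alpha\ge0$ and all $u>0$, $\rho(0<|p-1/2|\le u)\le Lu^\alpha$.

**Remark.**

- **(A1):** For $d\ge3$ this covers every exponent up to the Lipschitz case. The function $p$ need not belong to the RKHS.
- **(A2):** The algorithm does not know $\mu$. The condition makes $\mu$ nearly uniform on small cubes.
- **(A3):** This guarantees that updates keep occurring. Section 3.3 removes it.
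- **(A4):** This is Tsybakov's margin condition, used only for classification. It is vacuous for $\alpha=0$.

**Theorem 1.** *Under (A1)–(A3), for every $q\ge1$ there is $C=C(d,s,L,q)$ such that, for all $T\ge1$,*
$$\sup_{x\in[0,1)^d}\big(\mathbb E|\hat p_T(x)-p(x)|^q\big)^{1/q}\le C\,T^{-s/(2s+d)}.$$

**Remark.** This is the minimax rate for estimating an $s$-Hölder regression function at a point (Stone, 1980). The vote is essential. Since $\mathcal R(h_t)$ is affine in $h_t$, the theorem gives
$$T^{-1}\sum_{t<T}\mathbb E\mathcal R(h_t)\to2\int p(1-p)\,d\rho.$$
A typical voter is therefore only as accurate as the one-nearest-neighbor rule.

### 3.2 Optimal Classification Rate

**Corollary 1.** *Under (A1)–(A4), there is $C=C(d,s,L,\alpha)$ such that*
$$\mathbb E\mathcal R(\hat g_T)-\mathcal R(g^*)\le C\,T^{-s(1+\alpha)/(2s+d)}.$$
*If $\alpha s\le1$ and $L$ is large enough, no classifier based on $T$ examples has a smaller order of worst-case excess risk over this class.*

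### 3.3 Arbitrary Noise Levels

**Corollary 2.** *Assume only (A1), (A2) and (A4). Flip each training label independently with probability $1/4$ before passing it to Algorithm 1. Then $2\hat p_T-1/2$ satisfies the bound of Theorem 1, and $\hat g_T$ satisfies the upper bound of Corollary 1 for the original distribution.*

## 4 Conclusion

A vote over one pass of the perceptron attains the minimax rates of nonparametric classification, although the individual hypotheses do not approach the Bayes risk. Frequent sign changes supply the curvature that the perceptron loss lacks. Our proof uses the nested structure of the kernel, the random step sizes and the restriction $s\le d/3$. It does not establish optimality for Matérn kernels, for exactly unit steps, or for $s>d/3$.

# Appendix

## A Proof of the Main Results

We state the intermediate results and deduce the main ones from them. Sections B–E prove the intermediate results.

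### A.1 Local Quantities

Fix $x$ and $T$. We may take $T$ large and $q\ge2$, and $\varepsilon>0$ denotes an arbitrarily small number. Constants in $\lesssim$ and $O(\cdot)$ depend on $d,s,L$. In moment bounds they may also depend on $q$ and $\varepsilon$.

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $\mathbb E_t$ for expectation given the rounds before $t$. For a process $W$ and a time interval $I$, set
$$\Delta W(t)=W(t+1)-W(t),\qquad W^*=\max_{t\le T}|W(t)|,\qquad[W]_I=\frac1{|I|}\sum_{t\in I}W(t),$$
and $[W]=[W]_{[0,T)}$.

Let $Q_j=Q_j(x)$, and let $\mathrm{av}_j$ denote the Lebesgue average over $Q_j$. Define
$$b_j(t)=\mathrm{av}_jf_t,\qquad\sigma_j(t)=\mathbf 1\{b_j(t)>0\},\qquad A_j(t)=\mathrm{av}_j|f_t|.$$
For $0\le i\le j$, define the *variation*, *energy* and *dissipation*
$$V_{ij}=\mathrm{av}_i|f_t-P_jf_t|,\qquad F_{ij}=\sum_{l>j}\frac{\mathrm{av}_i(\Pi_lf_t)^2}{\lambda_l},\qquad D_{ij}=\mathrm{av}_i\big(h_t(f_t-P_jf_t)\big).$$
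We abbreviate $V_{jj},F_{jj},D_{jj}$ to $V_j,F_j,D_j$. Because $h_t$ is the indicator of $f_t>0$,
$$D_{ij}=\mathrm{av}_i\big(|h_t-P_jh_t|\,|f_t|\big)\ge0,\qquad D_j=\mathrm{av}_j\big(|h_t-\sigma_j|\,|f_t-b_j|\big). \tag{3}$$
We also have
$$V_{ij}\le2A_i,\qquad V_{ij}^2\le\mathrm{av}_i(f_t-P_jf_t)^2\le\lambda_jF_{ij}. \tag{4}$$
The update acts on each level separately:
$$\Pi_lf_{t+1}=\Pi_lf_t+\zeta_t\lambda_l\Pi_l(X_t,\cdot),\qquad|\Delta(f_t-P_jf_t)(y)|\lesssim\delta_j^2\,\mathbf 1\{X_t\in Q_j(y)\}. \tag{5}$$

Let $\pi_j(t)$ and $p_j$ be the $\rho$-averages of $h_t$ and $p$ over $Q_j$. Put $Z_j(t)=\rho(Q_j)^{-1}\sum_{u<t}\zeta_u\mathbf 1_{Q_j}(X_u)$. Then
$$\mathbb E_t\Delta Z_j=-\tfrac12(\pi_j-p_j),\qquad|\Delta Z_j|\lesssim\mathbf 1_{Q_j}(X_t)/|Q_j|. \tag{6}$$
By (5), $\rho(Q_j)Z_j=|Q_j|\sum_{l\le j}(b_l-b_{l-1})/\lambda_l$, where $b_{-1}=0$. By (4), $(b_{l+1}-b_l)^2\le2^d\lambda_lF_l$. Hence
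$$|Z_j|\lesssim\sum_{l\le j}A_l/\lambda_l,\qquad|Z_j|\lesssim A_0+\sum_{l<j}\sqrt{F_l/\lambda_l}. \tag{7}$$

**Scales.** Let $J=\lfloor\log_2T/(d+2s)\rfloor$ and $J'=\lfloor\log_2T/d\rfloor$. Then $T\lambda_J\asymp1$, and $\delta_J$ has the order of the target rate. For $j\le J'$, the binomial count $N_j=\#\{t<T:X_t\in Q_j\}$ satisfies $\|1+N_j\|_q\lesssim T|Q_j|$.

Since $d\ge3s$, we have $\frac d{d+s}+\frac d{3d+2s}\ge\frac34+\frac3{11}>1$. We can therefore fix $\theta_1,\theta_2>0$ with
$$(d+s)\theta_1<d,\qquad(3d+2s)\theta_2<(d+s)\theta_1,\qquad\theta_1+\theta_2>1. \tag{8}$$
Set $m=\lceil\theta_1J\rceil$, $n=\lceil\theta_2J\rceil$ and $\tau=\lceil2^{(d+s)m}\rceil$. Partition $[0,T)$ into deterministic *windows* of lengths between $\tau$ and $2\tau$.

**Martingale inequalities.** We use the following results of Burkholder (1973). A martingale $M$ with $M(0)=0$ satisfies
$$\|M^*\|_q\lesssim\Big\|\Big(\sum_t\mathbb E_t(\Delta M)^2\Big)^{1/2}\Big\|_q+\big\|\max_t|\Delta M|\big\|_q. \tag{9}$$
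If each $z_t\ge0$ is determined by the rounds up to $t$, then
$$\Big\|\sum_t\mathbb E_tz_t\Big\|_q\lesssim\Big\|\sum_tz_t\Big\|_q\lesssim\Big\|\sum_t\mathbb E_tz_t\Big\|_q+\big\|\max_tz_t\big\|_q. \tag{10}$$

### A.2 Key Estimates

**Proposition A (Energy).** *For $0\le i\le j\le J'$,*
$$\big\|F_{ij}^*/T+[D_{ij}]\big\|_q\lesssim\delta_j^2+\delta_j\big\|[V_{ij}]\big\|_q.$$

We write $E_j:=\delta_j^2+\delta_j\|[V_j]\|_q$ for the right side when $i=j$.

**Proposition B (Amplitude).** *We have $\|A_0^*\|_q\lesssim T^\varepsilon$, and $\|[A_j]\|_q\lesssim2^{\varepsilon j}$ for $j\le J'$.*

**Proposition C (Sign changes).** *There is $c_0=c_0(d,s,L)>0$ with the following property. Call a window $I$ regular if $[\,|\Delta\sigma_j|\,]_I\ge c_0$ for all $m\le j\le J$. The fraction $\omega$ of time spent in irregular windows satisfies $\|\omega\|_q\lesssim\delta_nT^\varepsilon$.*

**Proposition D (Damping).** *For $m\le j\le J$,*
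$$\sqrt{E_j}\lesssim\delta_j\big(1+\delta_nT^\varepsilon\sqrt{T\lambda_j}\big).$$

The next lemma converts small dissipation into agreement of signs.

**Lemma A.** *For each $j$ and interval $I\subset[0,T)$, there is a random variable $\Theta$ with $\|\Theta\|_q\lesssim|I|^{-1/2}\log T$ such that, simultaneously for all $u>0$,*
$$[\mathbf 1\{|b_j|\le u\}]_I\lesssim u+\Theta, \tag{11}$$
*and*
$$[\,|\sigma_{j+1}-\sigma_j|\,]_I+[\,|\pi_j-\sigma_j|\,]_I\lesssim\sqrt{[D_j]_I}+\Theta. \tag{12}$$

*Proof.* Each round is a mistake with conditional probability at least $1/L$. Given $X_t$ and a mistake, $b_j(t+1)$ is uniform on an interval of length at least one, since $k\ge1$. Thus $z(t)=\mathbf 1\{|b_j(t)|\le u\}$ satisfies
$$\mathbb E_tz(t+1)\le(1-1/L)z(t)+2u.$$
Summing over $I$ gives $[z]_I\lesssim u+(1+|M_u|)/|I|$, where $M_u$ is a sum of $|I|$ bounded martingale differences. Take the maximum of the error over dyadic $u\in[1/T,1]$. Then (9) and monotonicity in $u$ give (11).

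Where $h_t\ne\sigma_j$, we have $|f_t-b_j|=|f_t|+|b_j|$. So (3) gives $|b_j|\,|\pi_j-\sigma_j|\lesssim D_j$. It also gives $|b_{j+1}|\le2^dD_j$ whenever $\sigma_{j+1}\ne\sigma_j$. The sum of the two disagreements is therefore at most
$$\mathbf 1\{|b_j|\le u\}+\mathbf 1\{|b_{j+1}|\le u\}+O(D_j/u).$$
Apply (11) at both levels, add their error terms, and optimize over $u$. ∎

### A.3 Proof of Theorem 1

Since $|p_J-p(x)|\lesssim\delta_J$, it suffices to bound $\hat p_T(x)-[\pi_J]$ and $[\pi_J]-p_J$.

**Variation inside $Q_J$.** For $J\le j\le J'$, Proposition A and (4) give $\|[V_j]\|_q\lesssim\sqrt{T\lambda_jE_j}\lesssim\sqrt{E_j}$. Hence $E_j\lesssim\delta_j^2$. Summing (12) over these levels gives
$$\big\|[\pi_J]-[\sigma_{J'}]\big\|_q\lesssim\delta_J+T^{-1/2}\log^2T\lesssim\delta_J.$$
By (5), $h_t(x)\ne\sigma_{J'}(t)$ requires $|b_{J'}(t)|\lesssim\delta_{J'}^2N_{J'}$. Since $\|N_{J'}\|_q\lesssim1$, (11) gives $\|\hat p_T(x)-[\sigma_{J'}]\|_q\lesssim\delta_J$.

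**The average over $Q_J$.** By (6) and (9),
$$\big\|[\pi_J]-p_J\big\|_q\lesssim(T|Q_J|)^{-1/2}+\|Z_J(T)\|_q/T.$$
The first term has order $\delta_J$. By (7) and Propositions A and B, the second is at most a constant times
$$T^{-1/2}+\sum_{j<J}\sqrt{E_j/(T\lambda_j)}.$$
For $j<m$, Proposition B gives $E_j\lesssim\delta_jT^\varepsilon$. These levels contribute $O\big((2^{(d+s)m}T^{\varepsilon-1})^{1/2}\big)$. By the first inequality in (8), this is $O\big((2^{dJ}/T)^{1/2}\big)=O(\delta_J)$ for small $\varepsilon$.

By Proposition D, the levels $m\le j<J$ contribute at most a constant times
$$\sum_{j<J}(2^{dj}/T)^{1/2}+\delta_m\delta_nT^\varepsilon.$$
This is $O(\delta_J)$ by the last inequality in (8). ∎

### A.4 Proofs of the Corollaries

Put $\gamma(x)=|p(x)-1/2|$. If $\hat g_T(x)\ne g^*(x)$, then $|\hat p_T(x)-p(x)|\ge\gamma(x)$. By (1), Theorem 1 and Markov's inequality, the excess risk is at most a constant times
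$$\int_{\gamma>0}\gamma\min\{1,(\delta_J/\gamma)^q\}\,d\rho\lesssim\delta_J^{1+\alpha}\sum_{l\ge0}2^{l(1+\alpha-q)}.$$
Here we split $\gamma/\delta_J$ into dyadic ranges and used (A4). Taking $q=\alpha+2$ proves the upper bound of Corollary 1.

The lower bound is the standard hypercube argument (Audibert & Tsybakov, 2007), with a uniform design. Let $\mu=1$, and select $\lceil2^{dJ}\delta_J^\alpha\rceil\asymp2^{dJ}\delta_J^\alpha$ cubes of level $J$. On each selected cube $Q$, set $p=\frac12\pm\frac14\operatorname{dist}(\cdot,\partial Q)^s$ with a free sign. Set $p=1/2$ elsewhere. Then (A1)–(A3) hold.

In each selected cube, the set $\{0<\gamma\le u\}$ has measure $O\big(2^{-dJ}\min\{1,(u/\delta_J)^{1/s}\}\big)$. Since $\alpha\le1/s$, (A4) holds for large $L$. Changing one sign gives a Kullback–Leibler divergence of $O(T\delta_J^22^{-dJ})=O(1)$ between the sample laws. For any classifier, the two excess risks on that cube sum to at least $c\,\delta_J2^{-dJ}$. Assouad's lemma gives a lower bound of order $\delta_J^{1+\alpha}$.

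For Corollary 2, the flipped labels have class probability $1/4+p/2$, which satisfies (A1) and (A3). Apply Theorem 1 to it, and repeat the upper-bound argument with $2\hat p_T-1/2$. ∎

## B Proof of Proposition A

Put $v=f_t-P_jf_t$. For $l>j\ge i$, the function $\Pi_l(X_t,\cdot)$ is supported in $Q_i(X_t)$. So (5) gives
$$\Delta F_{ij}=\frac{\mathbf 1_{Q_i}(X_t)}{|Q_i|}\big(2\zeta_tv(X_t)+O(\delta_j^2)\big),\qquad\mathbb E_t\Delta F_{ij}=-\Gamma_{ij}+O(\delta_j^2), \tag{13}$$
where $\Gamma_{ij}=\mathrm{av}_i\big((h_t-p)v\mu\big)$.

On each cube of level $j$, the functions $\mu$ and $p\mu$ are constant up to $O(\delta_j)$, while $\int v=0$ and $\int h_tv\ge0$. Therefore
$$L^{-1}D_{ij}-C\delta_jV_{ij}\le\Gamma_{ij}\le LD_{ij}+C\delta_jV_{ij}. \tag{14}$$
Let $M$ be the martingale part of $F_{ij}$. Since $F_{ij}(0)=0$, summing (13) gives
$$F_{ij}^*/T+[D_{ij}]\lesssim\delta_j^2+\delta_j[V_{ij}]+M^*/T.$$

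By (4), (13) and $T|Q_i|\ge1$,
$$\sum_t\mathbb E_t(\Delta M)^2\lesssim\frac T{|Q_i|}(\lambda_jF_{ij}^*+\delta_j^4)\lesssim T\delta_j^2F_{ij}^*+T^2\delta_j^4.$$
By (5), $|\Delta M|\lesssim\delta_j^2(1+N_i)/|Q_i|$, and this bound has $L^q$ norm $O(T\delta_j^2)$. Hence (9) gives
$$\|M^*\|_q/T\lesssim\delta_j\|F_{ij}^*/T\|_q^{1/2}+\delta_j^2.$$
All these variables are bounded for fixed $T$, so Young's inequality absorbs the first term. ∎

## C Proof of Proposition B

### C.1 The Global Amplitude

Define
$$R(f)=\int\big((1-p)f_++pf_-\big)\,d\rho=\sup_{0\le h\le1}\int(h-p)f\,d\rho,$$
and let $R_t=R(f_t)$. Then $A_0(t)\le L^2R_t$ and $|\Delta R_t|\le\kappa$. For any $g$ in the RKHS $\mathcal H$ of $k$ that is known before round $t$,
$$\mathbb E_t\|f_{t+1}-g\|_{\mathcal H}^2\le\|f_t-g\|_{\mathcal H}^2-R_t+R(g)+\kappa.$$

Fix $\Lambda\ge0$. Let $g_t$ be the last of $f_0,\dots,f_t$ with $R\le\Lambda$, and set $G(t)=\|f_t-g_t\|_{\mathcal H}^2$. We always have $G(t+1)\le\|f_{t+1}-g_t\|_{\mathcal H}^2$. If $R_t\le\Lambda$, then $g_t=f_t$. If $R_t\le\Lambda-\kappa$, then also $G(t+1)=0$. Thus
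$$\mathbb E_t\Delta G\le\kappa\,\mathbf 1\{R_t>\Lambda-\kappa\}-(R_t-\Lambda)_+.$$
Sum over $t$, using $G(0)=0\le G(T)$, and integrate against $\Lambda^{q-2}d\Lambda$. This gives
$$\sum_{t<T}\mathbb ER_t^q\le q\kappa\sum_{t<T}\mathbb E(R_t+\kappa)^{q-1}.$$
Young's inequality yields $\sum_{t<T}\mathbb ER_t^q\lesssim T$ for every $q$. Consequently $\|[A_0]\|_q\lesssim1$ and $\|A_0^*\|_q\lesssim T^\varepsilon$.

### C.2 Passing from One Scale to Another

The following three lemmas are also used in Section D.

**Lemma B.** *Let $i\ge0$, $r\ge1$ and $S=b_{i+r}-b_i$. With $C$ independent of $r$,*
$$A_{i+r}\le C\Big(1+2^{dr}D_i+\sum_{l\le i}\frac{\lambda_i}{\lambda_l}A_l\Big)-2L\,\mathbb E_t\Delta(Z_iS).$$

*Proof.* By (A3),
$$L^{-1}|f_t|\le(h_t-p_i)f_t=|h_t-\pi_i|\,|f_t|+(\pi_i-p_i)f_t.$$
On $Q_i$ we have $|h_t-\pi_i|\le L^2|h_t-P_ih_t|$. Averaging over $Q_{i+r}$ and using (3) gives
$$L^{-1}A_{i+r}\le L^22^{dr}D_i+A_i+(\pi_i-p_i)S.$$
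By (5), $|\Delta S|\lesssim\delta_i^2\mathbf 1_{Q_i}(X_t)$, uniformly in $r$. Together with (6), this gives
$$(\pi_i-p_i)S=-2\,\mathbb E_t\Delta(Z_iS)+O(\lambda_i|Z_i|+\delta_i^2).$$
Now apply (7). ∎

**Lemma C.** *Let $i\le j$ and $|I||Q_i|\ge1$. Suppose that adapted processes $W$ and $B\ge0$ satisfy*
$$|W|\lesssim B^2/\lambda_j,\qquad|\Delta W|\lesssim B\,\mathbf 1_{Q_i}(X_t)/|Q_i|.$$
*Then $\|[\mathbb E_t\Delta W]_I\|_q\lesssim y+\sqrt y$, where $y=\|B^*\|_{2q}^2/(\lambda_j|I|)$.*

*Proof.* The sum of the drifts is a difference of endpoint values minus a martingale. The endpoints contribute $O(y)$. By (9), the martingale contributes $O\big(\|B^*\|_q(|I||Q_i|)^{-1/2}\big)$. This is $O(\sqrt y)$ because $\lambda_j\lesssim|Q_i|$. ∎

**Lemma D.** *Let $(a_i)$ be a finite nonnegative sequence such that, for all indices in its range,*
$$a_i\le2^{di}a_0,\qquad a_{i+r}\le K\big(1+2^{dr}(\delta_i+\eta)\big)a_i.$$
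*For every $\beta>0$, if $0\le\eta\le\eta_0(K,\beta,d)$, then $a_i\le C(K,\beta,d,s)\,2^{\beta i}a_0$.*

*Proof.* Fix $r$ with $3K\le2^{\beta r}$, and take $\eta_0=2^{-dr}$. For $i\ge dr/s$ we then have $a_{i+r}\le2^{\beta r}a_i$. Use the first hypothesis for the finitely many initial indices. ∎

### C.3 The Local Amplitude

Set $a_i=1+\max_{l\le i}\|[A_l]\|_q$ for $i\le J'$. Proposition A and (4) give $\|F_l^*/T+[D_l]\|_q\lesssim\delta_la_i$ for $l\le i$.

Lemma C applies to $W=Z_iS$, with $j=i$, $I=[0,T)$ and $B=|S|+\lambda_i|Z_i|+\delta_i^2$. We have $S^2\le2^{dr}\lambda_iF_i$. Since $\delta_l/\lambda_l$ grows geometrically, (7) and Section C.1 give
$$\|Z_i^*\|_{2q}\lesssim\sqrt{T\delta_ia_i/\lambda_i}.$$
Also $\delta_i^4/(\lambda_iT)\lesssim\delta_i^2$. Hence $y\lesssim2^{dr}\delta_ia_i$.

Average Lemma B over time, for each step length up to $r$. We obtain
$$a_{i+r}\lesssim(1+2^{dr}\delta_i)a_i,$$
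with a constant independent of $r$. Since $a_0\lesssim1$, Lemma D completes the proof. ∎

## D Proof of Proposition C

The full energy may be large at the start of a window. We therefore use only the levels up to $n$ and treat the finer levels as an error.

**Removing the endpoint and martingale terms.** Consider the processes
$$W^{\rm glob}=\sum_{l\le n}\lambda_l^{-1}\int(\Pi_lf_t)^2,\qquad F_i-F_{in}\ \ (i\le n),\qquad Z_i(b_{i+r}-b_i)\ \ (i+r\le n).$$
We have $\sup|P_lf_t|\le2^{dn}A_0$ for $l\le n$. So each process satisfies the hypotheses of Lemma C on every window, with $j=n$ and $B=2^{dn}(1+A_0)$. For $W^{\rm glob}$ we take $i=0$. By Proposition B and the second inequality in (8),
$$y\lesssim2^{(3d+2s)n}T^\varepsilon/\tau\lesssim T^{-c}$$
for some $c=c(d,s)>0$.

Let $\eta=T^{-\varepsilon}$, with $\varepsilon$ small. The bounds above hold for all moments. Markov's inequality and a union bound therefore give an event $\Omega$ of probability $1-O(T^{-q})$ on which, in every window,

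- $|[\mathbb E_t\Delta W]_I|\le\eta$ for all the processes $W$ listed above;
- the variables $\Theta$ of Lemma A are at most $\eta$ for all $j\le J$.

**Quiet windows.** Call a window $I$ *quiet* if $[D_{in}]_I\le\eta$ for all $i\le n$, and $[D_j]_I\le\eta$ for all $n\le j\le J$. The fraction of time spent in other windows is at most
$$\eta^{-1}\Big(\sum_{i\le n}[D_{in}]+\sum_{n\le j\le J}[D_j]\Big).$$
By Propositions A and B, this has $L^q$ norm $O(\delta_nT^{3\varepsilon})$. It remains to show that, with probability $1-O(T^{-q})$, every quiet window is regular. From now on we work on $\Omega$ and fix a quiet window $I$.

**Amplitude and dissipation in the window.** By (5),
$$\mathbb E_t\Delta W^{\rm glob}=-R_t+\Gamma_{0n}+O(1).$$
With (14), this gives $[A_0]_I\lesssim1+\delta_n[A_0]_I$. For large $T$ it follows that
$$[A_0]_I\lesssim1. \tag{15}$$
By (13), $\mathbb E_t\Delta(F_i-F_{in})=-\Gamma_{ii}+\Gamma_{in}+O(\delta_i^2)$. So (14) gives
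$$[D_i]_I\lesssim\delta_i(1+[A_i]_I)+\eta\qquad(i\le n). \tag{16}$$
By Lemma B and (16), the sequence $a_i=1+\max_{l\le i}[A_l]_I$, $i\le n$, satisfies Lemma D with $K=K(d,s,L)$. Taking $\beta=s/2$ and using (15), we obtain $a_i\lesssim\delta_i^{-1/2}$. Together with (16) and quietness, this gives
$$[D_i]_I\lesssim\delta_i^{1/2}+\eta\qquad(i\le J).$$

**Agreement with one coarse scale.** Summing (12) from a level $j_0$ gives
$$[\,|\sigma_j-\pi_{j_0}|\,]_I\lesssim\delta_{j_0}^{1/4}+J\sqrt\eta\qquad(j_0\le j\le J).$$
Fix $j_0=j_0(d,s,L)$ so that the left side is at most $1/(8L)$ for all large $T$.

**The coarse sign must alternate.** Let $w$ be an integer, to be chosen depending only on $d,s,L$. Put
$$H_t=\Big|\sum_{u=t}^{t+w-1}\big(\Delta Z_{j_0}(u)-\mathbb E_u\Delta Z_{j_0}(u)\big)\Big|.$$
Since $j_0$ is fixed, $H_t\lesssim w$ and $\mathbb E_tH_t\lesssim\sqrt w$. Along each residue class modulo $w$, the variables $H_t-\mathbb E_tH_t$ are bounded martingale differences. By Azuma's inequality, we may add to $\Omega$ the requirement that $[H]_I\lesssim\sqrt w$ in every window.

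Suppose that $\sigma_j$ is constant on $[t,t+w)$. By (A3) and (6),
$$\frac1L\le|\sigma_j(t)-p_{j_0}|\le\frac1w\sum_{u=t}^{t+w-1}|\sigma_j(u)-\pi_{j_0}(u)|+\frac2w\big(|Z_{j_0}(t)|+|Z_{j_0}(t+w)|+H_t\big).$$
Average the rightmost expression over all $t$ with $[t,t+w]\subset I$. There are at least $|I|/2$ such times. By (7) and (15), $[\,|Z_{j_0}|\,]_I\lesssim1$, so this average is at most $1/(4L)+O(w^{-1/2})$. Choose $w$ to make it at most $1/(2L)$.

Then at least half of these times are followed by a sign change within $w$ rounds. Each change is counted at most $w$ times. Hence $[\,|\Delta\sigma_j|\,]_I\ge1/(4w)=:c_0$ for all $j_0\le j\le J$. Since $m\ge j_0$ for large $T$, the window is regular. ∎

## E Proof of Proposition D

Fix $m\le j\le J$. Let $\chi_t=|\Delta\sigma_j(t)|$ and $\varphi(v)=v^2/(1+v)$. The function $\varphi$ is increasing and convex on $[0,\infty)$.

**A possible sign change produces dissipation.** Condition on the past and on $(X_t,Y_t)$, with $X_t\notin Q_j$. Only $U_t$ remains random. Since $k(X_t,\cdot)$ is constant on $Q_j$, the update shifts $f_t$ on this cube by $U_tc$, for some $|c|\le\kappa$.

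Fix $y\in Q_j$ and put $v=|f_t(y)-b_j(t)|$. The update does not change this difference. We claim that
$$\mathbf 1\{h_t(y)\ne\sigma_j(t)\}+\mathbb P_U\big(h_{t+1}(y)\ne\sigma_j(t+1)\big)\ge\min\{1,v/\kappa\}\,\mathbb P_U(\chi_t=1). \tag{17}$$
We may assume that $h_t(y)=\sigma_j(t)$ and $\mathbb P_U(\chi_t=1)>0$. Then $b_j$ and $f_t(y)$ reach zero at step sizes $u_1\in[0,1)$ and $u_2\ge0$ respectively, with $|u_1-u_2|\ge v/\kappa$. We have $\mathbb P_U(\chi_t=1)=1-u_1$. The two signs disagree when $U_t$ lies strictly between $u_1$ and $u_2$, which has probability at least $\min\{v/\kappa,1-u_1\}$. This proves (17).

Multiply (17) by $v$ and average over $y$, using (3) and Jensen's inequality. The remaining case $X_t\in Q_j$ has probability $O(|Q_j|)=O(\delta_j)$, and $\varphi(V_j)\le V_j$. Therefore
$$\varphi(V_j(t))\,\mathbb E_t\chi_t\lesssim D_j(t)+\mathbb E_tD_j(t+1)+\delta_jV_j(t).$$
By (5), $D_j^*\le V_j^*\lesssim\delta_j^2N_j\le\delta_j^2T$. So (10) and Proposition A give
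$$\big\|[\chi\,\varphi(V_j)]\big\|_q\lesssim E_j. \tag{18}$$

**From sign changes to all times.** Define
$$\underline V=\sum_{I\ \rm regular}\frac{|I|}T\min_{t\in I}V_j(t).$$
By regularity and Jensen's inequality, $\varphi(\underline V)\le c_0^{-1}[\chi\,\varphi(V_j)]$. Thus (18) gives $\|\underline V\|_q\lesssim\sqrt{E_j}+E_j$.

By (5), the total variation of $V_j$ over $[0,T]$ is $O(\delta_j^2N_j)$. Hence
$$[V_j]\le\underline V+C\tau\delta_j^2N_j/T+\omega V_j^*.$$
The middle term has $L^q$ norm $O(\tau\lambda_j)$, which is $O(\delta_j)$ because $j\ge m$. By (4) and Propositions A and C, the last term satisfies
$$\|\omega V_j^*\|_q\le\|\omega\|_{2q}\,\|\lambda_jF_j^*\|_q^{1/2}\lesssim\delta_nT^\varepsilon\sqrt{T\lambda_jE_j}.$$
Substituting these bounds into the definition of $E_j$ yields
$$E_j\lesssim\delta_j^2+\delta_j\sqrt{E_j}\big(1+\delta_nT^\varepsilon\sqrt{T\lambda_j}\big)+\delta_jE_j.$$
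Since $\delta_j\le\delta_m\to0$, the last term can be absorbed for large $T$. Solving the resulting quadratic inequality for $\sqrt{E_j}$ proves the proposition. ∎
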